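# A Fast Online Algorithm and a Matching Conditional Lower Bound for Exponential Weighting of Moving Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $M$ experts against the $M^2$ strategies that move through the experts at a constant rate modulo $M$. Gokcesu and Gokcesu compete against this class by exponential weighting, with $M^2$ updates per round. We ask how much of this computation is necessary, and find that the answer depends on the factorization of $M$. Let $Q$ be the largest prime power dividing $M$. For $T\ge M$ rounds of arbitrary bounded losses and the standard learning rate, we sample from the exponential weights in total time $\tilde O(MT+M^2\sqrt{T/Q})$. For prime powers, this is the time needed to read the losses, up to logarithmic factors. Under the online matrix-vector hypothesis and its tensor version, the bound is optimal up to a factor $M^{o(1)}$ once $T\ge M\log^4M$. A translation and scale invariant version keeps the known second order regret bound, up to an additive term that does not grow with $T$ for bounded losses.

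## I. Introduction

Prediction with expert advice is a basic model of sequential decision making [1]. In each round, a forecaster selects one of $M$ experts and then observes the losses of all of them. Its regret compares its total loss with that of the best strategy in a competition class, where a strategy is a sequence of experts.

The standard method is exponential weighting [2], [3]. Adaptive learning rates make it invariant to translations and scalings of the losses and give second order bounds [4], [5]. Hidden Markov structure lets many strategies share one computation [6], [7]. Gokcesu and Gokcesu [8] combine these features in a framework that keeps one weight for each equivalence class of strategies. Their example is the class of strategies that advance by a fixed number of experts per round, modulo $M$. It has $M^2$ equivalence classes, and no two of them have the same future. Their algorithm therefore performs $M^2$ updates in a round that supplies only $M$ numbers. We ask whether this gap can be closed.

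Known techniques close part of it. Updating only sampled weights is fast, but increases the regret by a polynomial factor [9]. Lazy algorithms [10], [11] redraw their strategy only $\tilde O(\sqrt T)$ times, and each redraw can use one fast finite Radon transform [12]. This combination takes total time $\tilde O(MT+M^2\sqrt T)$. It is the best bound we know how to obtain from earlier work.

We give an algorithm with total time $\tilde O(MT+M^2\sqrt{T/Q})$ for $T\ge M$, where $Q$ is the largest prime power dividing $M$. We also prove a matching conditional lower bound, which applies to every implementation of the algorithm in [8]. At $T=\lceil M\log^4M\rceil$, the amortized times per round are as follows, up to factors $M^{o(1)}$.

| Number of experts $M$ | Direct [8] | Lazy | This work | Reason for optimality |
|---|---|---|---|---|
| Prime power | $M^2$ | $M^{3/2}$ | $M$ | Input size |
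| Product of two consecutive primes | $M^2$ | $M^{3/2}$ | $M^{5/4}$ | OMv hypothesis [13] |
| Product of the first few primes | $M^2$ | $M^{3/2}$ | $M^{3/2}$ | OuMv$_k$ hypotheses [14] |

The algorithm rests on the classical pairwise independence of the points of a random line over a prime field. For prime $M$ and every loss sequence, this makes the centered cumulative loss of a typical strategy spread like a random walk over any $M$ rounds. Hence few weights change appreciably in a short interval, and a sparse Fourier transform can find them. For composite $M$, correlations modulo the divisors of $M$ let the weights move faster. The lower bound uses these correlations to encode matrix and tensor queries.

Several of our tools are borrowed. The sparse Fourier routine follows [15]–[17], and we prove the version we need for arbitrary moduli. Maintaining a slowly changing vector by detecting its large changes on several time scales is familiar from interior point methods [18]. Combining such an approximation with rejection sampling from exponential weights appears in [19]. The regret calculation adapts [5] and [8]. Our contributions are the decomposition along divisors that makes these tools effective for all loss sequences, and the reduction showing that the resulting time is optimal.

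Section II states the problem and Section III constructs the algorithm. Section IV gives the results, Section V applies them to strategies that change their rate, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Description

The experts are the elements of $\mathbb Z_M$, with $M\ge2$. The losses $l_t:\mathbb Z_M\to\mathbb R$ form an arbitrary fixed sequence. In round $t$, the forecaster selects $i_t$ and then receives $l_t$. The strategy $\lambda=(m,\sigma)\in\mathbb Z_M^2$ selects $m+\sigma t$. The cumulative losses and the regret are

$$L_t(m,\sigma)=\sum_{s\le t}l_s(m+\sigma s),\qquad R_T=\sum_{t\le T}l_t(i_t)-\min_\lambda L_T(\lambda).\tag{1}$$

Exponential weighting uses the distribution

$$w_t(\lambda)\propto\exp(-\eta_{t-1}L_{t-1}(\lambda)),\tag{2}$$

with $w_1$ uniform. We write $p_t$ for the law of $m+\sigma t$ when $(m,\sigma)\sim w_t$.

Let $d_t$ be the range of $l_t$, and let $v_t$ be its variance under $p_t$. Put

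$$D_t=\max_{s\le t}d_s,\qquad V_t=\sum_{s\le t}v_s,\qquad W=1+2\log M,\qquad \gamma^2=\frac{W}{2(e-2)}.$$

On this class, the transitions of [8] permute the equivalence classes. Their algorithm, started from uniform weights, is therefore (2) with $\eta_t^{-2}=V_t/\gamma^2+D_t^2$. Its guarantee is

$$\mathbb ER_T\le WD_T+2.4\sqrt{WV_T}.\tag{3}$$

Our goal is to draw $i_t$ from $p_t$ in as little total time as possible. In upper bounds, arithmetic operations, elementary functions and random draws have unit cost.

## III. Methodology

Instead of updating every weight, we keep an approximation of $L_t$ with error at most $1/\eta_t$. We propose strategies from the approximate weights and remove the error by rejection.

We first split the losses along a chain of divisors $M=q_n>\dots>q_0=1$. Given $q_j$, let $Q_j$ be its largest prime power divisor, let $\rho_j$ be the corresponding prime, and set $q_{j-1}=q_j/\rho_j$. Thus $n\le\log_2M$. Let $\bar l_t^{\,j}(x)$ be the average of $l_t$ over the experts congruent to $x$ modulo $q_j$. Then $f_t^j=\bar l_t^{\,j}-\bar l_t^{\,j-1}$ is a function on $\mathbb Z_{q_j}$, and $l_t=\bar l_t^{\,0}+\sum_jf_t^j$. The constant $\bar l_t^{\,0}$ does not affect (2).

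For an interval $I$ of rounds, define on $\mathbb Z_{q_j}^2$

$$c_I^j(m,\sigma)=\sum_{t\in I}f_t^j(m+\sigma t).\tag{4}$$

Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. We normalize Fourier coefficients modulo $q$ by $f(x)=\sum_\xi\hat f(\xi)\chi(\xi\cdot x/q)$. Expanding (4) gives

$$\hat c_I^j(\xi,\zeta)=\sum_{t\in I:\ \xi t\equiv\zeta\ (\mathrm{mod}\ q_j)}\hat f_t^j(\xi).\tag{5}$$

All nonzero coefficients can therefore be placed in a search tree in time $\tilde O(M|I|)$. From these, Lemma 2 below computes a sparse approximation $\tilde c_I^j$.

Next, we split time. Let $2^{\nu_t}$ be the largest power of two dividing $t$, and let $I_t=(t-2^{\nu_t},t]$. The binary expansion of $t$ partitions $[1,t]$ into intervals $I_s$ of distinct lengths, which we call *active* at time $t$. The centered cumulative loss is

$$L_t^\circ(\lambda):=L_t(\lambda)-\sum_{s\le t}\bar l_s^{\,0}=\sum_{j=1}^n\ \sum_{I\text{ active}}c_I^j(\lambda\bmod q_j).\tag{6}$$

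Replacing each $c_I^j$ by $\tilde c_I^j$ defines $\tilde L_t$.

We store $\tilde L_t$ in a tree. Its nodes at level $j$ are the elements of $\mathbb Z_{q_j}^2$, and the parent map is reduction modulo $q_{j-1}$. A node $x$ at level $j$ has label $a(x)=\sum_{I\text{ active}}\tilde c_I^j(x)$, and the root has label zero. Inserting nodes with label zero makes the tree binary, with depth $O(\log M)$.

For a reference rate $\bar\eta$, the weight of a node is $e^{-\bar\eta a(x)}$ times the sum of its children's weights. At a leaf, it is $e^{-\bar\eta a(x)}$. Changing a label takes $O(\log M)$ operations. So does drawing $\lambda$ from the distribution $\tilde w\propto e^{-\bar\eta\tilde L_t}$ and computing $\tilde w(\lambda)$. We store only the paths leading to labels that have been changed, since the weight of an untouched subtree is its number of leaves.

Finally, we keep the sums of $l_s(x)-\bar l_s^{\,0}$ over each residue class of $s$ modulo $M$ seen so far. This table gives any one value $L_t^\circ(\lambda)$ in $O(M)$ operations. In round $t+1$, we accept a proposal $\lambda\sim\tilde w$ with probability

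$$\min\Big\{1,\ \tilde w(\lambda)^{\eta_t/\bar\eta-1}\exp\big(\eta_t(\tilde L_t(\lambda)-L_t^\circ(\lambda))-1\big)\Big\}.\tag{7}$$

The power of $\tilde w$ carries out the power normalization of [8] without visiting the weights.

**Algorithm 1: Fast Exponential Weighting of Moving Experts**

Given $\delta\in(0,1/2)$, repeat for $t=1,2,\dots$

1. Draw two strategies independently. If $t=1$, draw them uniformly. Otherwise use rejection sampling, and return the last proposal if $\lceil e^3\log(8t^2/\delta)\rceil$ proposals are all rejected. Let $i_t,i_t'$ be their experts in round $t$, and select $i_t$.
2. Receive $l_t$ and set $\eta_t$. Update the table of exact losses and compute all $\hat f_t^j$.
3. If $t=1$ or $\eta_t<\bar\eta$, set $\bar\eta=\eta_t/(1+1/W)$ and recompute the stored weights.
4. For each $j$, compute $\tilde c_{I_t}^j$ by Lemma 2, with accuracy $\theta_t=1/(2n(\nu_t+1)^2\eta_t)$ and failure probability $\delta/(4nt^3)$.
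5. Add these approximations to the labels. Subtract those of the intervals that are no longer active.

The second draw $i_t'$ is used only to tune the learning rate in Theorem 2.

## IV. Complexity and Regret Analysis

### A. Notation and Definitions

1. $Q$ is the largest prime power dividing $M$.
2. $u_t$ is the variance of $l_t$ under the uniform distribution, so $u_t\le d_t^2/4$.
3. $U_t=\max_{b\ge0}\sum_{s\le t,\ bM<s\le(b+1)M}u_s$, so $U_T\le\min(M,T)D_T^2/4$.
4. $E_I^j=\sum_{\lambda\in\mathbb Z_{q_j}^2}c_I^j(\lambda)^2$. It is computed from (5) by Parseval's identity.
5. A round is *exact* if all approximations used in it have their prescribed accuracy and both draws end by acceptance. The first round is exact. All other rounds are *faulty*.
6. $\kappa$ is an upper bound on $\eta_1/\eta_T$. The notation $\tilde O$ hides factors polynomial in $\log(MT\kappa/\delta)$.

### B. Useful Lemmas

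The first lemma limits how fast any loss sequence can move the weights.

**Lemma 1.** *For every interval $I$ and level $j$,*

$$E_I^j\le q_j^2\left\lceil\frac{|I|}{Q_j}\right\rceil\sum_{t\in I}u_t,\qquad\text{and}\qquad\frac{q_j^2}{\sqrt{Q_j}}\le\frac{M^2}{\sqrt Q}.$$

*Proof.* See Appendix A. ∎

The second lemma turns this bound into a fast approximation.

**Lemma 2.** *Let $q\ge2$ and $c:\mathbb Z_q^2\to\mathbb R$. Suppose we know $E=\sum_\lambda c(\lambda)^2$ and can look up the values of $\hat c$. Given $\theta>0$ and $\delta'\in(0,1/2)$, we can list the nonzero values of a random function $\tilde c$ such that $\Pr(\|\tilde c-c\|_\infty>\theta)\le\delta'$. The expected time is*

$$\big(1+\min\{q^2,E/\theta^2\}\big)\operatorname{polylog}(q/\delta').$$

*Proof.* See Appendix B. ∎

The third lemma shows that rejection removes the approximation error.

**Lemma 3.** *Suppose $\|\tilde L_t-L_t^\circ\|_\infty\le1/\eta_t$ and $\bar\eta\le\eta_t\le(1+1/W)\bar\eta$. Then (7) accepts with probability at least $e^{-3}$, and an accepted proposal has law $w_{t+1}$.*

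*Proof.* The exponential factor in (7) lies in $[e^{-2},1]$, so the minimum is attained by its second argument. Multiplying that argument by $\tilde w(\lambda)$ gives a constant multiple of $e^{-\eta_tL_t^\circ(\lambda)}$. Put $\alpha=\eta_t/\bar\eta-1\in[0,1/W]$. The entropy of $\tilde w$ is at most $2\log M$, so Jensen's inequality gives $\mathbb E_{\lambda\sim\tilde w}\,\tilde w(\lambda)^\alpha\ge e^{-2\alpha\log M}\ge e^{-1}$. ∎

For the lower bound, we need to produce prescribed cumulative losses. We use the following form of Radon inversion.

**Lemma 4.** *Let $F:\mathbb Z_q^2\to\mathbb R$ satisfy $\hat F(\xi,\zeta)=0$ whenever $\gcd(\xi,q)>1$. Define*

$$b_t(x)=\frac1q\sum_{\sigma\in\mathbb Z_q}F(x-\sigma t,\sigma).\tag{8}$$

*Then $\sum_{t\in I}b_t(m+\sigma t)=F(m,\sigma)$ for every interval $I$ of length $q$. All values $b_t(x)$ can be computed in time $\tilde O(q^2)$.*

*Proof.* Expanding $F$ gives $b_t(x)=\sum_\xi\hat F(\xi,\xi t)\chi(\xi x/q)$, which fast Fourier transforms evaluate in the stated time. If $\gcd(\xi,q)=1$, then $\xi t$ runs through $\mathbb Z_q$ once as $t$ runs through $I$. Summing $b_t(m+\sigma t)$ therefore gives the Fourier expansion of $F$. ∎

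### C. Performance Results

**Theorem 1.** *Let $\eta_1\ge\eta_2\ge\dots>0$, where $\eta_t$ may depend on the losses and draws up to round $t$. Suppose that $\sum_{t\le T}\eta_t^2u_t\le H$ always holds. Algorithm 1, which is not given $T$ or $H$, has the following properties.*

1. *Conditionally on the past and on round $t$ being exact, $i_t$ and $i_t'$ are independent with law $p_t$.*
2. *The expected number of faulty rounds is at most $\delta$.*
3. *The expected time for $T$ rounds is*

$$\tilde O\Big(MT+M^2H+M^2\sqrt{TH/Q}\Big).\tag{9}$$

*Proof.* See Appendix C. ∎

At the standard learning rate, $H$ is only logarithmic.

**Corollary 1.** *For losses in $[0,1]$ and the constant rate $\eta=4\sqrt{(\log M)/T}$, Algorithm 1 satisfies $\mathbb ER_T\le\sqrt{T\log M}+\delta$. Its expected time is*

$$\tilde O\Big(MT+M^2+M^2\sqrt{T/Q}\Big).$$

*For a prime power $M$, this is $\tilde O(M(M+T))$.*

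*Proof.* Take $H=4\log M$. Exponential weighting of $M^2$ strategies has expected regret at most $2(\log M)/\eta+\eta T/8$ [1, Theorem 2.2]. Faulty rounds add at most $\delta$. For $Q=M$, use $\sqrt{MT}\le M+T$. ∎

We now remove the knowledge of the horizon and of the loss scale. The rate of [8] requires the whole vector $p_t$, and it can make $H$ large. We estimate the variance from the two draws and add a small damping term. For $\varepsilon\in(0,1]$, set

$$\hat V_t=\frac12\sum_{s\le t}\big(l_s(i_s)-l_s(i_s')\big)^2,\qquad\frac1{\eta_t^2}=\frac{\hat V_t}{\gamma^2}+D_t^2+\frac{\varepsilon^2U_t}{W^2}.\tag{10}$$

Initial rounds with constant losses cause no regret, and the class is invariant under time shifts. We select uniformly in those rounds and discard them, so we may assume $d_1>0$.

**Theorem 2.** *With the rates (10) and $\delta=1/(8W)$, Algorithm 1 is invariant under $l_t\mapsto al_t+a_t$, for any $a>0$ and constants $a_t$. For every $T$,*

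$$\mathbb ER_T\le(W+1)D_T+2.4\sqrt{W\,\mathbb EV_T}+\varepsilon\sqrt{U_T}.$$

*Its expected time is $\tilde O\big(\varepsilon^{-2}M(M+T)\sqrt{M/Q}\big)$, with $\kappa=\sqrt{T+1}\,D_T/d_1$.*

*Proof.* See Appendix D. ∎

**Remark 1.** The terms added to (3) total at most $(1+\varepsilon\sqrt M/2)D_T$. Since $U_T$ and $V_T$ are both at most $\frac14\sum_td_t^2$, the bound is also $O\big(WD_T+\sqrt{W\sum_td_t^2}\big)$ at every horizon.

We turn to the lower bound. In the OuMv$_k$ problem [14], a set $\mathcal A\subseteq[N]^k$ is given first. Then $N$ queries $(\mathcal U_1,\dots,\mathcal U_k)$ arrive, with $\mathcal U_i\subseteq[N]$. Each asks whether $\mathcal A$ meets $\mathcal U_1\times\dots\times\mathcal U_k$, and must be answered before the next arrives. The OuMv$_k$ hypothesis excludes total time $O(N^{k+1-c})$ for every $c>0$. We use it for randomized word RAM algorithms with error probability at most $1/3$. For $k=2$, it is equivalent to the online matrix-vector (OMv) conjecture [13].

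Call an online algorithm a *sampler* for $(M,T)$ if the following holds for all rational losses in $[0,1]$ of $O(\log M)$ bits. In each round $t\le T$, the law of its output is within total variation distance $1/5$ of $p_t$ for some rate $\eta_{t-1}\ge T^{-1/2}$, or of a mixture of such laws. The rate may depend on the losses. For $T\ge3$, this covers the rate of [8], that of Corollary 1, and (10).

**Theorem 3.** *Fix $\beta>0$. Let $\mathcal P$ be a set of pairs $(M,T)$ with*

$$M\log^4M\le T\le M^{2-2\beta}/Q.$$

*Assume that, for every large $x$, a pair in $\mathcal P$ with $x\le M\le x^2$ can be found in time $x^{O(1)}$. If a word RAM sampler has expected time $O(M^{2-\beta}\sqrt{T/Q})$ on $\mathcal P$, then the OuMv$_k$ hypothesis fails for some $k$. If moreover $Q\ge\sqrt M$ throughout $\mathcal P$, then the OMv conjecture fails.*

*Proof.* See Appendix E. ∎

**Remark 2.** If $T\ge M$ and $T>M^{2-2\beta}/Q$, the time in Corollary 1 is within a factor $\tilde O(M^\beta)$ of the input size $MT$. Since $\beta$ is arbitrary, Corollary 1 and Theorem 3 determine the optimal exponent for polynomial horizons $T\ge M\log^4M$, under the stated hypotheses.

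**Remark 3.** In this comparison, the sampler of Corollary 1 can use floating point numbers of $O(\log M)$ bits. The estimates in Appendix B have room for polynomially small rounding errors. The tree weights involve only sums and products of positive numbers, so rounding changes the output law by a polynomially small amount.

## V. Example Application

Suppose the best strategy occasionally changes its position and its rate. Let the competition class contain all strategies that split $[1,T]$ into at most $K$ intervals and follow an element of $\mathbb Z_M^2$ on each. The bound (9) has no initialization cost of order $M^2$, so we can use the restarting method of [20], [21].

**Corollary 2.** *For losses in $[0,1]$ and known $K$ and $T\ge2$, expected regret $O(\sqrt{KT\log T\log(MT)})$ against this class is attainable in expected time*

$$\tilde O\big(MT+M^2K+M^2\sqrt{KT/Q}\big).$$

*Proof.* Let $r=\lfloor\log_2T\rfloor+1$, $\eta=\sqrt{Kr(\log M)/T}$ and $\delta=1/(4T)$. For each $0\le\nu<r$, run a copy of Algorithm 1 that restarts every $2^\nu$ rounds.

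A partition into $K$ intervals can be refined into at most $2Kr$ dyadic intervals. On each of these, follow the copy that restarts at its endpoints. The expected regret of this sequence of copies is at most $4Kr(\log M)/\eta+\eta T/8+1$.

Combine the $r$ copies by Fixed Share. It takes $O(r)$ operations per round, and its regret against sequences with at most $S$ pieces is $O(\sqrt{ST\log(rT)})$ [6], [1, Section 5.2]. Taking $S=2Kr$ proves the regret bound. The time follows by summing (9) over the runs, with $H=\eta^2|I|$ for a run on $I$. ∎

For a prime power $M$, the amortized time is thus $\tilde O(M)$ whenever $K\le T/M$.

## VI. Conclusion

The cost of exponential weighting can be far below one update per equivalence class per round. For moving experts, it is governed by the largest prime power dividing the number of experts. For prime powers and $T\ge M$, it is nearly the cost of reading the losses. Our lower bound is conditional, requires $T\ge M\log^4M$, and concerns sampling from exponential weights. We leave open whether a different forecaster attains the same regret in near-linear time for every $M$.

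## Appendix A: Proof of Lemma 1

Averaging from modulus $q_j$ to modulus $q_{j-1}$ retains exactly the frequencies divisible by $\rho_j$. Hence $\hat f_t^j(\xi)=0$ when $\rho_j\mid\xi$. Also, $f_t^j$ is an orthogonal projection of $l_t-\bar l_t^{\,0}$, so $\sum_\xi|\hat f_t^j(\xi)|^2\le u_t$.

If $\rho_j\nmid\xi$ and $\xi t\equiv\xi t'\pmod{q_j}$, then $Q_j\mid t-t'$. Each sum in (5) therefore has at most $\lceil|I|/Q_j\rceil$ nonzero terms. Parseval's identity and the Cauchy–Schwarz inequality give

$$E_I^j=q_j^2\sum_{\xi,\zeta}|\hat c_I^j(\xi,\zeta)|^2\le q_j^2\left\lceil\frac{|I|}{Q_j}\right\rceil\sum_{t\in I}\sum_\xi|\hat f_t^j(\xi)|^2.$$

This proves the first claim.

The number $Q/\gcd(Q,q_j)$ divides $M/q_j$, so $Q_j\ge\gcd(Q,q_j)\ge Qq_j/M$. Consequently,

$$q_j^2/\sqrt{Q_j}\le q_j^{3/2}\sqrt{M/Q}\le M^2/\sqrt Q.\qquad∎$$

## Appendix B: Proof of Lemma 2

Let $h=\lceil\log_2q\rceil$ and $\mathcal S=\{(0,0)\}\cup\{(2^r,0),(0,2^r):0\le r\le h\}$. Let $B\ge1$ be the least power of two with $B^2\ge10^5|\mathcal S|E/\theta^2$. If $B\ge q$, compute $c$ by a full fast Fourier transform. Otherwise, use the following trial.

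*Measurements.* Draw $A\in GL_2(\mathbb Z_q)$ and $a\in\mathbb Z_q^2$ uniformly and independently. A fraction $\Omega(1/\log q)$ of all matrices is invertible, so $A$ can be drawn by rejection. For $s\in\mathcal S$ and $b\in\{0,\dots,B-1\}^2$, compute

$$Y_s(b)=\frac{q^2}{B^2}\sum_{z\in\{0,\dots,B-1\}^2}\hat c(-a-s-A^\top z)\,\chi(-z\cdot b/B).$$

This takes $|\mathcal S|$ transforms of size $B\times B$. Define $g(x)=B^{-1}\sum_{z=0}^{B-1}\chi(zx)$ and $G(x_1,x_2)=g(x_1)g(x_2)$. Then

$$Y_s(b)=\sum_\lambda c(\lambda)\,\chi((a+s)\cdot\lambda/q)\,G(A\lambda/q-b/B).\tag{11}$$

Let $\|x\|$ be the distance from $x$ to the integers. The formula $|g(x)|=|\sin\pi Bx|/(B|\sin\pi x|)$ shows that, for $\|y\|\le1/(2B)$,

$$|g(y)|\ge\frac2\pi,\qquad|g(x+y)|\le\psi(x):=\min\Big\{1,\frac1{B\|x\|}\Big\}.\tag{12}$$

Let $b(\lambda)/B$ be the grid point nearest to $A\lambda/q$ modulo one, with a fixed rule for ties. Put $G_\lambda=G(A\lambda/q-b(\lambda)/B)$, so $|G_\lambda|>0.4$.

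*Noise.* Fix $\lambda$, and let $N_s$ be the contribution of all $\lambda'\ne\lambda$ to $Y_s(b(\lambda))$ in (11). Averaging over $a$ removes the cross terms, so (12) gives

$$\mathbb E|N_s|^2\le\sum_{\lambda'\ne\lambda}c(\lambda')^2\,\mathbb E\big[\psi(x_1)^2\psi(x_2)^2\big],\qquad x=A(\lambda'-\lambda)/q.$$

Suppose $\lambda'-\lambda$ has additive order $r\ge2$. The group $GL_2(\mathbb Z_q)$ is transitive on elements of order $r$: the Euclidean algorithm and multiplication by a unit take each of them to $(q/r,0)$. Thus $x$ is uniform on

$$r^2\prod_{\rho\mid r,\ \rho\text{ prime}}(1-\rho^{-2})\ge r^2/2$$

nonzero points of $(r^{-1}\mathbb Z/\mathbb Z)^2$. Moreover,

$$S:=\sum_{z=1}^{r-1}\psi(z/r)^2\le2\sum_{z\ge1}\min\Big\{1,\frac{r^2}{B^2z^2}\Big\}\le\min\Big\{\frac{4r}B,\frac{4r^2}{B^2}\Big\}.$$

The sum of $\psi(x_1)^2\psi(x_2)^2$ over all nonzero points is $2S+S^2\le24r^2/B^2$. Hence $\mathbb E|N_s|^2\le48E/B^2$. By Markov's inequality and a union bound, with probability at least $3/4$,

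$$|N_s|\le\theta/20\quad\text{for all }s\in\mathcal S.\tag{13}$$

*Decoding.* Suppose (13) holds and $|c(\lambda)|>\theta$. At $b=b(\lambda)$, each noise term is at most $1/8$ of the main term. The argument of $Y_{(2^r,0)}(b)/Y_{(0,0)}(b)$, divided by $2\pi$, then gives $2^r\lambda_1/q$ modulo one. Its error is at most $\arcsin(1/8)/\pi<1/20$.

Start with the estimate of $\lambda_1/q$ obtained for $r=0$. For each subsequent $r$, consider the points $x$ for which $2^rx$ equals the measured value modulo one. Choose the one nearest to the previous estimate. These points are $2^{-r}$ apart, and the one within $2^{-r}/20$ of $\lambda_1/q$ is within $3\cdot2^{-r}/20$ of the previous estimate. By induction, it is the one chosen. Rounding at $r=h$ recovers $\lambda_1$, and we recover $\lambda_2$ in the same way.

Apply this decoder to every $b$, assigning undefined arguments arbitrarily. Keep its output $\lambda$ if $b(\lambda)=b$, and give it the value

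$$\operatorname{Re}\big[Y_{(0,0)}(b)\,\chi(-a\cdot\lambda/q)/G_\lambda\big].$$

Give all other points the value zero.

For a fixed $\lambda$, assume (13). If $\lambda$ is kept, its error is at most $\theta/8$. If it is not kept, then $|c(\lambda)|\le\theta$. Each coordinate is therefore accurate with probability at least $3/4$.

Take the coordinatewise median of $O(\log(q/\delta'))$ independent trials. Hoeffding's inequality and a union bound over the $q^2$ points give the claimed accuracy. Each trial keeps at most $B^2$ points and takes expected time $B^2\operatorname{polylog}(2q)$. ∎

## Appendix C: Proof of Theorem 1

Suppose all approximations active at time $t$ are accurate. The active intervals have distinct lengths and the rates are nonincreasing, so

$$\|\tilde L_t-L_t^\circ\|_\infty\le\sum_{I_s\text{ active}}n\theta_s\le\frac1{\eta_t}\sum_{\nu\ge0}\frac1{2(\nu+1)^2}\le\frac1{\eta_t}.$$

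Step 3 maintains the other condition of Lemma 3. The law of an accepted proposal does not depend on the number of earlier rejections. This proves the first claim.

The interval $I_s$ is used in at most $2^{\nu_s}\le s$ rounds. The probability that one of its approximations fails is at most $\delta/(4s^3)$. With accurate approximations, each draw in round $t$ reaches its limit with probability at most $\delta/(8t^2)$. The expected number of faulty rounds is therefore at most

$$\sum_s\frac\delta{4s^2}+\sum_t\frac{2\delta}{8t^2}<\delta.$$

It remains to bound the time. Since $\sum_{t\le T}|I_t|=O(T\log(2T))$, Steps 1 and 2 and the construction of (5) take time $\tilde O(MT)$.

For $I=I_t$, put $H_I=\sum_{s\in I}\eta_s^2u_s\ge\eta_t^2\sum_{s\in I}u_s$. By Lemma 2, computing, inserting and later removing $\tilde c_I^j$ costs $\tilde O(1+\min\{q_j^2,\eta_t^2E_I^j\})$. Lemma 1 and the inequality $\min\{1,x+y\}\le x+\sqrt y$ give

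$$\min\{q_j^2,\eta_t^2E_I^j\}\le q_j^2\Big(H_I+\sqrt{|I|H_I/Q_j}\Big)\le M^2\Big(H_I+\sqrt{|I|H_I/Q}\Big).$$

The intervals $I_t$ of a given length are disjoint. By the Cauchy–Schwarz inequality, their contributions sum to at most $M^2(H+\sqrt{TH/Q})$. There are $O(\log(2T))$ lengths and $n$ levels.

Finally, Step 3 recomputes the tree $O(1+W\log\kappa)$ times. Each recomputation is linear in the number of stored nodes, which is bounded by the work already counted. This proves (9). ∎

## Appendix D: Proof of Theorem 2

Under $l_t\mapsto al_t+a_t$, the centered losses, the labels, the accuracies and the inverse rates are all multiplied by $a$. Every sampling probability is unchanged, which proves invariance.

*Regret.* Put $\tau_t=1/\eta_t$, $\tau_0=0$ and $\hat v_t=\hat V_t-\hat V_{t-1}$. Define

$$\mu_t(\eta)=-\frac1\eta\log\mathbb E_{p_t}e^{-\eta l_t},\qquad\Phi_t(\eta)=-\frac1\eta\log\Big(M^{-2}\sum_\lambda e^{-\eta L_t(\lambda)}\Big),$$

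with limits taken at $\eta_0=\infty$. By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. Since $\mu_t(\eta_{t-1})=\Phi_t(\eta_{t-1})-\Phi_{t-1}(\eta_{t-1})$, telescoping gives

$$\sum_{t\le T}\mu_t(\eta_{t-1})\le\Phi_T(\eta_T)\le\min_\lambda L_T(\lambda)+(W-1)\tau_T.\tag{14}$$

Define $\tau_t'$ like $\tau_t$, with $\hat V_{t-1}$ in place of $\hat V_t$. It does not depend on the draws of round $t$, and $\max\{\tau_{t-1},d_t\}\le\tau_t'\le\tau_t$.

Translate $l_t$ so that its minimum is zero. Then $\eta\mu_t(\eta)$ is nondecreasing in $\eta$, and $0\le\mu_t\le d_t$. It follows that

$$\mu_t(1/\tau_t')-\mu_t(\eta_{t-1})\le\Big(1-\frac{\tau_{t-1}}{\tau_t'}\Big)d_t\le\tau_t-\tau_{t-1}.$$

Together with (14), this yields

$$R_T\le W\tau_T+\sum_{t\le T}\big(l_t(i_t)-\mu_t(1/\tau_t')\big).\tag{15}$$

The inequality $e^x\le1+x+(e-2)x^2$ for $x\le1$ gives

$$\mathbb E_{p_t}l_t-\mu_t(1/\tau_t')\le(e-2)v_t/\tau_t'.$$

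Conditionally on the past and on round $t$ being exact, $l_t(i_t)$ has mean $\mathbb E_{p_t}l_t$ and $\hat v_t$ has mean $v_t$. In a faulty round, the summand in (15) is at most $D_T$, and $\hat v_t\le D_T^2/2$. Therefore

$$\mathbb ER_T\le\mathbb E\Big[W\tau_T+(e-2)\sum_{t\le T}\frac{\hat v_t}{\tau_t'}\Big]+\delta D_T,\qquad\mathbb E\hat V_T\le\mathbb EV_T+\frac{\delta D_T^2}2.$$

Since $\gamma^2\ge1$, we have $(\gamma\tau_t')^2\ge\hat V_t$. Hence $\sum_t\hat v_t/\tau_t'\le2\gamma\sqrt{\hat V_T}$. We also have

$$W\tau_T\le\frac W\gamma\sqrt{\hat V_T}+WD_T+\varepsilon\sqrt{U_T},\qquad\frac W\gamma+2(e-2)\gamma\le2.4\sqrt W.$$

The regret bound follows from Jensen's inequality and $\delta+2.4\sqrt{W\delta/2}\le1$.

*Time.* Consider one block of $M$ rounds, and let $P_t\le U_t$ be the sum of $u_s$ over that block up to time $t$. Then $\tau_t^2\ge(\varepsilon/W)^2(d_1^2+P_t)$. Comparison with an integral bounds the sum of $u_t/(d_1^2+P_t)$ over the block by $\log(1+MD_T^2/d_1^2)$. We may therefore take

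$$H=\lceil T/M\rceil\,W^2\varepsilon^{-2}\log(1+MD_T^2/d_1^2).$$

Also, $\tau_1\ge d_1$ and $\tau_T^2\le(T+1)D_T^2$, which justifies the value of $\kappa$. Substitution in (9) completes the proof. ∎

## Appendix E: Proof of Theorem 3

We write a tensor into the cumulative losses modulo $M$, and write each query modulo smaller coprime factors. A query then takes few rounds, and two outputs of the sampler reveal a witness. Throughout, $M$ is large.

*Step 1: Factors.* Start from the factorization of $M$ into powers of distinct primes. Merge two factors as long as some pair has product at most $M^\beta$. At the end, at most one factor is at most $M^{\beta/2}$. Padding with ones gives pairwise coprime numbers with

$$M=M_1\cdots M_k,\qquad k=\lfloor2/\beta\rfloor+1,\qquad Q':=\max_iM_i\le QM^\beta.$$

If $Q\ge\sqrt M$ throughout $\mathcal P$, use $k=2$, $M_1=Q$ and $M_2=M/Q$ instead.

*Step 2: Encoding sets.* Let $\omega=O(\log M/\log\log M)$ be the number of prime divisors of $M$. For a set $S$ of these primes, put $g_S=\sum_{\rho\in S}M/\rho$.

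Let $\rho^a$ be the largest power of $\rho$ dividing $M$. Adding $M/\rho$ splits $\mathbb Z_{\rho^a}$ into cycles of length $\rho$, and has no effect modulo the other prime powers. Choose $\lfloor\rho/2\rfloor$ pairwise nonadjacent elements of each cycle. The chosen set has density at least $1/3$ and is disjoint from its translate by $M/\rho$.

For $q\in\{M,M_1,\dots,M_k\}$, let $\mathcal X_q$ contain the pairs $(m,\sigma)\in\mathbb Z_q^2$ for which $m$ reduces to a chosen element at every prime dividing $q$. The translates $\mathcal X_q+(g_S,0)$, over sets $S$ of primes dividing $q$, are pairwise disjoint. The Chinese remainder theorem gives

$$\mathcal X_M\cong\mathcal X_{M_1}\times\dots\times\mathcal X_{M_k},\qquad|\mathcal X_M|\ge3^{-\omega}M^2=M^{2-o(1)}.$$

To encode $\mathcal B\subseteq\mathcal X_q$, draw fresh independent uniform signs $(s_\sigma)_{\sigma\in\mathbb Z_q}$ and put

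$$F_{\mathcal B}(m,\sigma)=s_\sigma\sum_S(-1)^{|S|}\,\mathbf 1\{(m-g_S,\sigma)\in\mathcal B\}.$$

Here $S$ ranges over the sets of primes dividing $q$. By disjointness, $F_{\mathcal B}$ takes values in $\{0,\pm1\}$. Its Fourier coefficient at $(\xi,\zeta)$ contains the factor

$$\prod_{\rho\mid q}\big(1-\chi(-\xi M/(\rho q))\big).$$

This factor vanishes if $\gcd(\xi,q)>1$, so Lemma 4 applies.

*Step 3: Writing a set into the losses.* Each value (8) is an average of $q$ independent centered terms bounded by one. By Hoeffding's inequality,

$$\max_{t,x}|b_t(x)|\le4\sqrt{(\log M)/q}$$

except with probability $2M^{-6}$. If this check fails, replace $F_{\mathcal B}$ and the $b_t$ by zero.

Put $\Theta=\lceil4\sqrt T\log M\rceil$ and $R=\lceil8\Theta\sqrt{(\log M)/q}\rceil$. For $Rq$ consecutive rounds, give the sampler the losses

$$l_t(x)=\frac12-\frac\Theta R\,b_t(x\bmod q)\in[0,1].$$

Up to a constant, this adds $-\Theta F_{\mathcal B}(\lambda\bmod q)$ to the cumulative loss of every $\lambda$. Repeating with $-b_t$ erases it. The numbers $qb_t(x)$ are integers, so they can be computed exactly by rounding, and the losses have $O(\log M)$ bits. Writing or erasing takes

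$$Rq=O\big(\sqrt{qT}\log^{3/2}M\big)\tag{16}$$

rounds. This is $o(T)$, because $q\le M\le T/\log^4M$.

*Step 4: Answering queries.* Let $\mathcal A\subseteq\mathcal X_M$, and consider queries with $\mathcal U_i\subseteq\mathcal X_{M_i}$. A *witness* is an element of $\mathcal A\cap\prod_i\mathcal U_i$.

We isolate a witness in the manner of [22]. Choose $r$ uniformly from $\{1,\dots,\lceil2\log_2M\rceil+1\}$. Form $\mathcal A'$ by keeping each element of $\mathcal A$ independently with probability $2^{-r}$. Write $\mathcal A'$ with modulus $M$.

For each query, write every $\mathcal U_i$ with modulus $M_i$. Then supply two rounds $t,t+1$ of constant losses, record $i_t$ and $i_{t+1}$, and erase the sets $\mathcal U_i$. For each of the $4^\omega$ pairs $(S,S')$, solve

$$m+\sigma t=i_t-g_S,\qquad m+\sigma(t+1)=i_{t+1}-g_{S'}\pmod M.$$

The solution is unique. Answer yes if one of these solutions is a witness, which we check directly. A yes answer is always correct.

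Suppose the query has $y\ge1$ witnesses. One value of $r$ satisfies $1/4<y2^{-r}\le1/2$. For that value, exactly one witness $\lambda^*$ survives with probability at least $1/8$. The $k+1$ signs attached to $\lambda^*$ and to its reductions are all positive with probability $2^{-k-1}$. Thus, with probability $\Omega(1/\log M)$, both events occur and the $k+1$ checks in Step 3 succeed.

In that case, the cumulative loss before each of the two recorded rounds equals $-\Theta\Sigma(\lambda)$ up to a constant, where

$$\Sigma(\lambda)=F_{\mathcal A'}(\lambda)+\sum_{i=1}^kF_{\mathcal U_i}(\lambda\bmod M_i).$$

This function is integer valued, and it attains its maximum $k+1$ at $\lambda^*$. If $\Sigma(\lambda)=k+1$, then $\lambda=\lambda'+(g_S,0)$ for some $\lambda'\in\mathcal A'$ and some $S$. Disjointness of the translates modulo $M_i$ forces $\lambda'\bmod M_i\in\mathcal U_i$ for every $i$. Hence $\lambda'=\lambda^*$.

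At any rate of at least $T^{-1/2}$, the strategies other than the translates $\lambda^*+(g_S,0)$ have total probability at most $M^2e^{-\Theta/\sqrt T}\le M^{-2}$. Both recorded outputs therefore lie on such translates with probability at least $1-2(1/5+M^{-2})\ge1/2$. The enumeration then finds $\lambda^*$. Running $O(\log^2M)$ independent copies of the whole procedure reduces the error of each query to any fixed inverse power of $M$.

*Step 5: Total time.* By (16), one run of $T$ rounds accommodates a batch of $J$ queries, where $1\le J\le M$ and

$$J=\Omega\big(\sqrt{T/Q'}\,\log^{-3/2}M\big)\ge M^{-\beta/2-o(1)}\sqrt{T/Q}.$$

Preparing the losses and checking the candidates take time $M^{1+o(1)}T$. The upper bound on $T$ gives $MT\le M^{2-\beta}\sqrt{T/Q}$. Including the assumed sampler, a batch therefore takes expected time $M^{2-\beta/2+o(1)}J$.

Now take an OuMv$_k$ instance of side $N$. For a sufficiently small constant $c>0$, we can find in time $O(N)$ a pair in $\mathcal P$ with $N^c\le M\le\sqrt N$. Cover $[N]^k$ by $N^kM^{-2+o(1)}$ boxes with sides $|\mathcal X_{M_1}|,\dots,|\mathcal X_{M_k}|$. Run the procedure on every box, restart it after every $J$ queries, and answer yes if some box does. The total expected time is

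$$N^kM^{-2+o(1)}\cdot\lceil N/J\rceil\cdot M^{2-\beta/2+o(1)}J=O\big(N^{k+1-c\beta/3}\big).$$

By a union bound, all $N$ answers are correct with probability $1-o(1)$. This also covers queries chosen from earlier answers, since we may analyze the query sequence produced by the correct answers. Stopping at ten times the bound on the expected time keeps the error probability below $1/3$. This refutes the OuMv$_k$ hypothesis, and for $k=2$ the OMv conjecture. ∎
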